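\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Adaptive memory without a maximal size\\ in non-symmetric attractor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
System size resonance suggests that a large attractor network cannot follow a
weak stimulus. For $N$ binary neurons with heat-bath dynamics, we determine how
long a stimulus of intensity $h$ must last to overwrite a memory that otherwise
survives, and stays rewritable, for a time $e^{\Lambda N}$. With symmetric
couplings of polynomial size and $h<\Lambda/2$, it must last at least
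$e^{(\Lambda-2h)N-o(N)}$. This exponent is attained for two opposite patterns.
Without symmetry the time need not grow with $N$ at all. For any fixed number of
patterns, small $\Lambda$ and large $N$, we construct a single network, with
bounded total input to each neuron, that is overwritten in a time of order
$\Lambda/h^2+\log(1/h)$ for every $h$ between $C\sqrt{\log N/N}$ and
$\sqrt\Lambda$. For well separated patterns, no network with bounded inputs is
faster by more than a constant factor. For any $\zeta>0$, a variant with a
bounded number of synapses per neuron needs a time $O(h^{-2-\zeta})$ when
$N^{-1/7}\le h\le1$. An exponential lifetime therefore implies neither a
threshold stimulus nor a maximal size.
\end{abstract}

\section{Introduction}

Noise can help a bistable system to follow a weak signal, an effect known as
stochastic resonance~\cite{sr}. In a system of $N$ coupled units the effective
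noise decreases with $N$, so the best response may occur at a finite size. This
is system size resonance, or SSR~\cite{pzc,hkc}.

De la Casa, Korutcheva, Parrondo and de la Rubia~\cite{source} found SSR in a
Hopfield network~\cite{hopfield} that stores two patterns and is shown them in
turn. Their simulations and two-state theory display a conflict between
stability and flexibility. Adding neurons makes a memory last exponentially
longer, but it also stops a weak stimulus from changing that memory. They
expected more complicated models to behave in the same way. This raises the
question of whether any noisy network can keep a lifetime exponential in $N$ and
still follow arbitrarily weak stimuli as $N\to\infty$.

We show that this is impossible with symmetric couplings of polynomial size
(Theorem~\ref{thm:sym}) and possible with non-symmetric ones. For a fixed number
of patterns, our main result (Theorem~\ref{thm:main}) gives a network with
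bounded inputs and lifetime $e^{\Lambda N}$, for small $\Lambda$, that is
overwritten by every stimulus of fixed intensity $h>0$ in a time independent of
$N$. The network is not tuned to $h$, yet for $h\le\sqrt\Lambda$ and well
separated patterns its speed is optimal up to a constant
(Theorem~\ref{thm:all}). At a small cost in speed, it can be built on a graph of
bounded degree (Theorem~\ref{thm:sparse}).

Stability and switching speed were compared for biochemical switches by
Bialek~\cite{bialek}. More recent work bounds transition rates and reliability
by dissipation or response~\cite{ksl,fed,ae}, and studies the work needed to
drive associative memories~\cite{rooke}. Irreversible rules are known to make
memories \emph{insensitive} to a small bias~\cite{toom,cl}; here they serve the
opposite purpose. Our two limits adapt known ideas: comparison of Dirichlet
forms~\cite{hs}, the near stationarity of time averages~\cite{local}, and the
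change of measure behind Lorden's bound on detection delays~\cite{lorden}. The
construction borrows bundles of noisy units and expander wiring from
fault-tolerant computation~\cite{vn,pipp}. It also uses feedforward
amplification and delay lines~\cite{ghs}, and discrimination by delay as in
kinetic proofreading~\cite{kp}. The new ingredient is a delay line that serves
all signal strengths at once. We know of no earlier noisy network shown to
combine a lifetime $e^{\Lambda N}$ with a size-independent response to every
$h>0$.

\section{Model}

There are $N$ neurons $s_i=\pm1$. Each is updated at rate one, and its new value
has mean $\tanh u_i$, where
\begin{equation}\label{field}
u_i=\sum_{j\ne i}J_{ij}s_j+b_i+h(t)\,\xi_i^{\mu}.
\end{equation}
Here $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ are the patterns, $\xi^\mu$ is the one
being shown, and the intensity $h(t)\ge0$ is deterministic and piecewise
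constant. The temperature is absorbed in $J$, $b$ and $h$. The network is
\emph{symmetric} if $J_{ij}=J_{ji}$. It is \emph{$W$-bounded} if
$|b_i|+\sum_j|J_{ij}|\le W$ for all $i$. In a $W$-bounded network every neuron
remains noisy, however large $N$ is.

Fix a tolerance $0<\delta\le1/10$. The network \emph{retrieves} $\xi^\mu$ when
the overlap $m_\mu=N^{-1}\sum_i\xi_i^\mu s_i$ is at least $1-\delta$. Let $d$ be
the fraction of sites where $\xi^1$ and $\xi^2$ differ. In
Theorems~\ref{thm:sym} and~\ref{thm:all} we assume $d\ge2\delta$, so that no
state retrieves both patterns.

The limits will be proved under a weak requirement. A network is
\emph{$(h,T,\tau)$-adaptive} if, for some initial distribution, the following
hold.
\begin{itemize}
\item[(A1)] Without stimulus, at each time $t\le\tau$ it retrieves $\xi^1$ with
probability at least $3/4$.
\item[(A2)] Let $t,t'\ge0$ and $t+t'\le\tau$. If $\xi^2$ is shown with intensity
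$h$ during $[t,t+T]$ only, then at time $t+T+t'$ the network retrieves $\xi^2$
with probability at least $3/4$.
\end{itemize}
Thus $\tau$ is the lifetime of the memory and $T$ is the time needed to
overwrite it.

The constructions will meet a stronger requirement. A network is
\emph{$(h,T,\tau)$-reliable} if the following holds for every initial state and
every $\mu$. Whenever $\xi^\mu$ is shown with $h(t)\ge h$ on $[0,T]$ and
$h(t)\ge0$ afterwards, the network retrieves $\xi^\mu$ at \emph{all} times in
$[T,T+\tau]$ with probability at least $1-1/N$. For $N\ge4$ a reliable network
is adaptive: take as initial distribution the law reached after showing $\xi^1$.

\section{Equilibrium networks}

Without stimulus, a symmetric network satisfies detailed balance with respect to
$\pi\propto e^{-\cH}$, where $\cH=-\sum_{i<j}J_{ij}s_is_j-\sum_ib_is_i$. Put
$E=N\log2+\max\cH-\min\cH$, so that $\min\pi\ge e^{-E}$.

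\begin{theorem}\label{thm:sym}
Every symmetric $(h,T,\tau)$-adaptive network satisfies
\begin{equation}\label{symbound}
\tau\le24\,(4+E)\,T\,e^{2hN}.
\end{equation}
Conversely, let $d=1$ and $\Lambda>0$. There are symmetric networks with
couplings $O(N^2)$ which, for each fixed $h>0$ and all large $N$, are
$(h,T,\tau)$-adaptive with $\tau=e^{\Lambda N}/N$ and
$T=N^4e^{(\Lambda-2h)_+N}$.
\end{theorem}

\begin{proof}
Let $c(x,y)$, $\cL$ and $P_t$ be the rates, generator and semigroup without
stimulus, and let $\rho_0$ be the initial distribution. With $\theta=\tau/2$,
define
\[
\rho=\frac1\theta\int_0^\theta\rho_0P_t\,dt,\qquad
g(x)=\frac1\theta\int_0^\theta\Prob_x\big(s(t)\text{ retrieves }\xi^2\big)\,dt .
\]
Start the network from $\rho$ and put $X=g(s(T))-g(s(0))$. Write $\E^h$ and
$\E^0$ for expectations with and without the stimulus $h\xi^2$. Averaging (A1)
and (A2) gives
\begin{equation}\label{half}
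\E^hX\ge1/2 .
\end{equation}
Since $\rho$ and $g$ are time averages, we have $|\cL g|\le1/\theta$, and
$|\rho(\cL\psi)|\le1/\theta$ whenever $0\le\psi\le1$. Hence
\begin{align}
\sum_{x,y}\rho(x)c(x,y)\big(g(y)-g(x)\big)^2
 &=\rho(\cL (g^2))-2\rho(g\cL g)\le3/\theta,\label{carre}\\
\E^0X^2&=\rho\big(P_T(g^2)-g^2\big)-2\rho\big(g(P_Tg-g)\big)\le3T/\theta.
\label{zero}
\end{align}
So far symmetry has not been used.

Now put $\cD(\psi)=\sum_{x,y}\pi(x)c(x,y)(\psi(y)-\psi(x))^2$ and
$F=\sqrt{\rho/\pi}$. If $f_t=\rho_0P_t/\pi$, the relative entropy
$\pi(f_t\log f_t)$ starts below $E$. It decreases at rate at least
$2\cD(\sqrt{f_t})$, because $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. The map
$f\mapsto\cD(\sqrt f)$ is convex, so $\cD(F)\le E/(2\theta)$. The identity
\begin{equation}\label{leib}
F(x)\big(g(y)-g(x)\big)=(Fg)(y)-(Fg)(x)-g(y)\big(F(y)-F(x)\big)
\end{equation}
and Eq.~\eqref{carre} give $\cD(Fg)\le6/\theta+2\cD(F)$.

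The stimulated semigroup $P^h_t$ is reversible for the unnormalized measure
$\pi_h=\pi e^{hNm_2}$. Its conductances $\pi_h(x)\pi_h(y)/(\pi_h(x)+\pi_h(y))$
are at most $e^{hN}\pi(x)c(x,y)$. The spectral theorem and
$1-e^{-\lambda T}\le\lambda T$ therefore give, for every $\psi$,
\[
\sum_{x,y}\pi_h(x)P^h_T(x,y)\big(\psi(y)-\psi(x)\big)^2\le Te^{hN}\cD(\psi).
\]
Using $\rho\le e^{hN}F^2\pi_h$ and Eqs.~\eqref{half} and~\eqref{leib}, we obtain
\[
\tfrac14\le\E^hX^2\le2Te^{2hN}\big(\cD(Fg)+\cD(F)\big)
\le(12+3E)\,Te^{2hN}/\theta .
\]
This is Eq.~\eqref{symbound}.

For the converse, change signs so that $\xi^1\equiv-1$ and $\xi^2\equiv1$. Take
the frustrated ring
\[
\cH=-\sum_{j=1}^{N-1}\big(N^2+\Lambda j/2\big)s_js_{j+1}+N^2s_Ns_1 .
\]
The states with exactly one unsatisfied bond form a cycle $x_0,\dots,x_{2N-1}$.
For $0\le j<N$, the state $x_j$ is $+1$ exactly on the first $j$ neurons, and
$x_{N+j}=-x_j$. Leaving this cycle raises $\cH$ by at least $4N^2$, so it has
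probability $o(1)$ over times $e^{O(N)}$. We may thus consider the walk on the
cycle. Up to a constant, its energy including the stimulus is
\[
(\Lambda-2h)j\ \text{ at }x_j,\qquad
(\Lambda+2h)j-2hN\ \text{ at }x_{N+j}\qquad(0\le j<N).
\]
Let $\nu_h$ be its equilibrium law.

Take $h=0$ and an initial law that is supported on the arc
$\{x_0,\dots,x_{N-2}\}$ and bounded by a constant times $\nu_0$. Compare the walk
with the stationary one. It reaches $x_{N-1}$ or $x_{2N-1}$ before time $\tau$
with probability $O(\tau e^{-\Lambda N})=o(1)$. At a given time it is at some
$x_j$ with $\delta N/2<j<N$ with probability $o(1)$. Starting from $x_0$, this
proves (A1). The same argument applies to the opposite arc.

For $h>0$, every state is joined to $x_N$ by a path of at most $N$ steps on which
the energy rises by at most $(\Lambda-2h)_+N$. The Cauchy--Schwarz inequality
along these paths bounds the relaxation time by $4N^2e^{(\Lambda-2h)_+N}$. Since
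$\log(1/\min\nu_h)=O(N)$, the law at time $T$ is within $o(1)$ of $\nu_h$, from
any starting point. Finally, $\nu_h$ gives mass $1-o(1)$ to the opposite arc and
is bounded there by a constant times $\nu_0$. This proves (A2).
\end{proof}

Consider symmetric networks whose couplings and thresholds are bounded by a fixed
power of $N$. If $\tau=e^{\Lambda N}$ and $h<\Lambda/2$, Eq.~\eqref{symbound}
shows that they can be adaptive only for
\begin{equation}\label{maxsize}
N\le(1+o(1))\,\frac{\log T}{\Lambda-2h}\qquad(T\to\infty).
\end{equation}
In this sense the freezing seen in~\cite{source} occurs for every symmetric
architecture and learning rule.

\section{Results}

Without symmetry, much weaker limits remain.

\begin{theorem}\label{thm:all}
Every $(h,T,\tau)$-adaptive network satisfies
$\tau\le24\,T\exp\big(NT(e^{2h}-1)^2\big)$. If it is $W$-bounded and $T\le\tau$,
then also $T\ge W^{-1}\log(W\delta/h)$.
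\end{theorem}

\begin{proof}
The stimulus changes each flip rate $c\le1$ into a rate $c_h$ with
$e^{-2h}\le c_h/c\le e^{2h}$. Let $Y$ be the likelihood ratio of the two
processes on $[0,T]$. Then $Y^2$ is the likelihood ratio for the rates $c_h^2/c$,
multiplied by $\exp\int_0^T\sum(c_h-c)^2/c\,dt$, where the sum runs over the $N$
possible flips. So $\E^0Y^2\le\exp(NT(e^{2h}-1)^2)$. By Eqs.~\eqref{half}
and~\eqref{zero}, $1/4\le(\E^0XY)^2\le(6T/\tau)\,\E^0Y^2$.

For the second claim, couple the two processes with the same initial state and
the same update times, and couple each update optimally. Let $\varrho(t)$ be the
largest probability, over neurons, of a disagreement at time $t$. Then
$\varrho(t)\le\int_0^t(h/2+W\varrho)$, so $\varrho(T)\le he^{WT}/(2W)$. By (A1)
and (A2), with probability at least $1/2$ the two states at time $T$ differ on at
least $(d-\delta)N\ge\delta N$ neurons. Hence $\varrho(T)\ge\delta/2$.
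\end{proof}

Our main result is that one network reaches both limits, simultaneously over a
whole range of intensities.

\begin{theorem}\label{thm:main}
Given $p$ and $\delta$, there are constants $W,C,\Lambda_0>0$ with the following
property. For every $\Lambda\in(0,\Lambda_0]$, all large $N$ and any $p$
patterns, there is a $W$-bounded network that is $(h,T,e^{\Lambda N})$-reliable
with
\[
T=C\Big(\frac{\Lambda}{h^2}+\log\frac1h\Big)
\qquad\text{for all}\quad C\sqrt{\frac{\log N}{N}}\le h\le\sqrt\Lambda .
\]
\end{theorem}

\begin{theorem}\label{thm:sparse}
Given $p$, $\delta$ and $0<\zeta\le1$, there are constants $W,C,\Lambda>0$ with
the following property. For all large $N$ and any $p$ patterns, there is a
$W$-bounded network, with at most $C$ incoming and $C$ outgoing synapses per
neuron, that is $(h,Ch^{-2-\zeta},e^{\Lambda N})$-reliable for all
$N^{-1/7}\le h\le1$.
\end{theorem}

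By Theorem~\ref{thm:all}, the time in Theorem~\ref{thm:main} is optimal up to a
constant among $W$-bounded networks, when $d\ge2\delta$ and $\Lambda_0$ is small.
By the definition of reliability, stronger stimuli work at least as fast.

Both theorems allow any initial state, so they also cover the periodic stimulus
of~\cite{source}. Fix $h$ and a half-period longer than $T$. In each half-period,
with probability at least $1-1/N$, the network retrieves the current pattern at
all times after the delay $T$. Its response does not decay as $N$ grows.

The rest of this section proves the two theorems.

\paragraph{Reduction to two opposite patterns.}
Replace $s_i$ by $\xi_i^1s_i$ and group the neurons by the vector
$(\xi^1_i\xi^\mu_i)_{\mu\le p}$. On each group every pattern is now constant.
Leave unconnected the groups with fewer than $2^{-p-2}\delta N$ neurons. This
lowers the overlap by at most $\delta/2$. Give each remaining group its own
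network, with tolerance $\delta/2$. These groups have sizes proportional to $N$,
so only constants are affected.

It therefore suffices to treat the patterns $\pm(1,\dots,1)$, with failure
probability $O(N^{-2})$. Our networks treat the two signs alike, so we assume
that the positive pattern is shown. From now on, $c$ and $C$ denote positive
constants that depend only on $\delta$ and $\zeta$.

\paragraph{Noise of a population.}
For a set of $n$ neurons, let $a(t)$ be the average of $s_i$ and $\varphi(t)$ the
average of $\tanh u_i$. Define the \emph{smoothed activity} $\bar a$ and the
\emph{noise} $Z$ by
\[
\frac{d\bar a}{dt}=-\bar a+\varphi,\qquad \bar a(0)=a(0),\qquad Z=a-\bar a .
\]
To \emph{restart} the noise at time $t_0$ means to impose $\bar a(t_0)=a(t_0)$
instead. The Lebesgue measure of a set of times is written $|\cdot|$.

\begin{lemma}\label{lem:noise}
Let $\kappa=1/32$ and $L>0$. The following hold for any network, initial state
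and stimulus.
\begin{itemize}
\item[(a)] $\Prob(\sup_{t\le L}|Z|\ge z)\le(1+L)e^{-\kappa nz^2}$.
\item[(b)] For $k$ disjoint sets of sizes $n_l$,
$\ \E\exp\big(\kappa\sum_ln_l\int_0^LZ_l^2\,dt\big)\le e^{kL}$.
\item[(c)] For $k$ disjoint sets of size $n$, and $nz^2\ge10$,
\[
\E\exp\Big(\frac{\kappa nz^2}{4}\sum_l\big|\{t\le L:|Z_l|\ge z\}\big|\Big)
\le\exp\big(k(1+L)e^{-\kappa nz^2}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $|Z|\le2$. The process $Z$ jumps by $\pm2/n$ at total rate at most $n$,
and its mean drift is $-Z$. A jump multiplies $V=e^{\kappa nZ^2}$ by $e^y$, with
$y=4\kappa(\pm Z+1/n)$. Since $|y|\le1$, we have $e^y\le1+y+y^2$. Writing $\cL$
for the mean drift,
\[
\cL V\le\big(-2\kappa nZ^2+4\kappa+32\kappa^2n(Z^2+n^{-2})\big)V
\le\kappa(5-nZ^2)V .
\]
In particular $\cL V\le5\kappa e^{5\kappa}<1$, and optional stopping gives (a).
Disjoint sets never jump together. So
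$\prod_lV_l\exp\big(\kappa\int_0^t(n_lZ_l^2-5)\big)$ is a supermartingale, which
gives (b).

For (c), put $G=1+e^{-\kappa nz^2}V$. If $|Z|\ge z$, then $G-1\ge G/2$ and
$\cL G\le-\kappa nz^2G/4$. Otherwise $\cL G\le e^{-\kappa nz^2}G$. Now form the
product supermartingale as for (b).
\end{proof}

\paragraph{The network.}
It consists of an \emph{amplifier}, two \emph{lines} labelled $+$ and $-$, and a
\emph{store} that contains at least $(1-\delta/4)N$ neurons. Put
\[
\gamma=1/100,\qquad\eps=\delta/100\le1/1000,
\]
and fix $w$ with $\tanh(w/10)\ge1-\eps$.

Each line has $K$ \emph{stages} $j=0,\dots,K-1$, each of
$n'=\lfloor n_0/K\rfloor$ neurons, where $n_0$ is a small multiple of $N$. Let
$x_j^\pm$ be the activity of a stage, with $x^\pm_{-1}=\pm1$. Let $X^\pm$ be the
activity of a whole line and $m$ that of the store. Apart from the stimulus, the
fields are
\begin{align}
u_i&=w\big(\hat x_i+\hat a_i\pm\tfrac34\big)
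 &&\text{in stage $j$ of line $\pm$},\label{linefield}\\
u_i&=w\big(\tfrac74\hat m_i+\hat X_i^++\hat X_i^-\big)
 &&\text{in the store}.\label{storefield}
\end{align}
Here $\hat a_i$ is an input from the amplifier, specified later. The numbers
$\hat x_i,\hat m_i,\hat X_i^\pm\in[-1,1]$ are averages of neurons that serve as
\emph{readings} of $x^\pm_{j-1}$, $m$ and $X^\pm$. We require that in every
state, in each stage and in the store, all but a fraction $\eps$ of the neurons
have all their readings accurate to within $\gamma/4$.

At rest, line $+$ is filled with positive activity and line $-$ with negative
activity, so their effects on the store cancel. A positive store can be reversed
only if much of line $+$ turns negative. The next lemma shows that this takes a
number of faults proportional to $K$.

For an integer $t$, the \emph{cell} $(j,t)$ of a line is its stage $j$ during
$[t,t+1]$. Averages over a cell are taken over its neurons and its time interval.
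A cell is
\begin{itemize}
\item \emph{high} if the average of $1-\tanh u_i$ is at most $\gamma$;
\item \emph{driven} if the average of $\mathbf 1\{\hat a_i<2-6\gamma\}$ is at
most $\eps$;
\item \emph{faulty} if (F1) $j\ge1$ and the noise of stage $j-1$ has modulus at
least $\gamma$ for a time greater than $\eps$ within $[t,t+1]$, or (F2) the
average of $\mathbf 1\{\hat a_i<-6\gamma\}$ exceeds $\eps$.
\end{itemize}

\begin{lemma}\label{lem:line}
Cut each line into segments of $\Delta$ consecutive stages, and call at least a
fraction $0.999$ of its segments active. Let $t_1\ge0$ and $T$ be integers with
$t_1+6\Delta+\log(2/\eps)\le T\le K$. Assume the following.
\begin{itemize}
\item[(H1)] The noises of the store and of the two whole lines have modulus at
most $\eps$ up to time $T+\tau$.
\item[(H2)] For $t_1\le t<T$, in each active segment, the cell of the first stage
is driven and the other cells are not faulty.
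\item[(H3)] For each integer $t_0\in[0,T+\tau]$, with the noises restarted at
$t_0$, at most $K/20$ cells $(j,t)$ of line $+$ with $t_0+T\le t\le t_0+2K$ are
faulty.
\end{itemize}
Then the positive pattern is retrieved throughout $[T,T+\tau]$.
\end{lemma}

\begin{proof}
Integrating the equation for the smoothed activity $\bar x_j$ gives two facts.
They hold for any restart that precedes the cells involved.
\begin{itemize}
\item[(i)] If $(j,t-6),\dots,(j,t)$ are high, then
$\bar x_j\ge1-2e^{-6}-3\gamma\ge0.96$ on $[t,t+1]$.
\item[(ii)] If $(j,t)$ is high, then
$\bar x_j\ge-1+e^{-1}(2-2e^{-1}-\gamma)\ge-0.54$ on $[t+1,t+2]$.
\end{itemize}
From them we deduce three rules.
\begin{itemize}
\item[(R1)] A driven cell is high.
\item[(R2)] A cell $(j,t)$ that is not faulty is high if
$(j-1,t-6),\dots,(j-1,t)$ are high.
\item[(R3)] In line $+$, a cell $(j,t)$ that is not faulty is high if $j=0$ or
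$(j-1,t-1)$ is high.
\end{itemize}
Indeed, outside a fraction $3\eps$ of the cell, Eq.~\eqref{linefield} bounds
$u_i/w$ from below in the three cases by
\[
-1+1.94-0.75,\qquad 0.96-0.02-0.06-0.75,\qquad -0.54-0.02-0.06+0.75 .
\]
Each of these exceeds $1/10$, so the average of $1-\tanh u_i$ is at most
$7\eps\le\gamma$.

\emph{Writing.} By (H2), (R1) and (R2), the stage at distance $k$ from the start
of an active segment has high cells for $t_1+6k\le t<T$. By (i) and (H1),
$X^\pm\ge0.95$ on $[t_1+6\Delta,T]$. On this interval the accurate neurons of the
store have $u_i/w\ge1.9-1.75-0.01$. So the store has $\varphi\ge1-3\eps$, and
hence $\bar m(T)\ge1-4\eps$.

\emph{Holding.} We claim that for every integer $t\in[T-1,T+\tau]$, at least
$0.9K$ of the cells $(j,t)$ of line $+$ are high. Follow the diagonal
$(j,t),(j-1,t-1),\dots$ backwards. The $K$ diagonals obtained in this way are
disjoint.

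If $t<2K$, stop on reaching stage $0$ or time $T-1$. By (R3), the cell $(j,t)$ is
high unless its diagonal meets a faulty cell at a time $\ge T$, or ends at time
$T-1$ in a segment that is not active. By (H3) with $t_0=0$, this happens for at
most $K/20+K/1000$ values of $j$. If $t\ge2K$, take $t_0=t-2K$. Every diagonal
then reaches stage $0$ after time $t_0+K\ge t_0+T$, and at most $K/20$ of them
meet a faulty cell. This proves the claim.

By (ii) and (H1), $X^+\ge-0.9\cdot0.54-0.1-\eps\ge-0.6$ on $[T,T+\tau]$. As long
as $\bar m\ge0.99$, the accurate neurons of the store have
$u_i/w\ge1.75\cdot0.989-1.6-0.01>1/10$, so $\varphi\ge1-3\eps$. Therefore
$\bar m$ never falls below $1-4\eps$. The overlap of the whole network is at
least $(1-\delta/4)(1-5\eps)-\delta/4\ge1-\delta$.
\end{proof}

We apply the lemma with $\tau=2e^{\Lambda N}$, which allows its $T$ to be
replaced by the larger values stated in the theorems. In both constructions we
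shall have $K\le N$, $Kn'\ge cN$ and $e^{-\kappa n'\gamma^2}\le N^{-5}$. Three
estimates are then common to both.
\begin{itemize}
\item By Lemma~\ref{lem:noise}(a), (H1) fails with probability at most $e^{-cN}$
if $\Lambda$ is small.
\item By the same bound, no fault (F1) occurs before time $T$, except with
probability $O(N^{-3})$.
\item By Lemma~\ref{lem:noise}(c), from any initial state, more than $K/60$ cells
of line $+$ with $t\le2K$ satisfy (F1) with probability at most $e^{-cN}$.
\end{itemize}
It remains to design the amplifier and to control its output $\hat a_i$.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $c_1$ and then $\Lambda_0\le1/4$ be small constants. Choose integers
$r\ge0$ and $q$ with
\[
4^{-r-1}\Lambda_0<\Lambda\le4^{-r}\Lambda_0,\qquad
K=4^q\le\frac{c_14^{-r}N}{\log N}<4^{q+1},
\]
and put $n_0=\lfloor\delta N/20\rfloor$. For small $c_1$ we have
$e^{-\kappa n'\gamma^2}\le N^{-5}$, as required. All readings are exact averages,
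except that a neuron of the store omits itself.

The amplifier has levels $l=0,\dots,r+q$. Level $l$ has
$n_l=\lceil2^{-l}n_0\rceil$ neurons and activity $a_l$. Apart from the stimulus,
its field is $2a_{l-1}$, or zero if $l=0$. Let $\nu(j)$ be the largest $\nu\le q$
such that $4^\nu$ divides $j$. The amplifier feeds the lines through
\begin{equation}\label{ruler}
\hat a_i=6\,a_{r+\nu(j)}\qquad\text{for $i$ in stage $j$}.
\end{equation}
Level $k$ thus feeds at most $4^{r-k}K$ stages of each line. The amplifier and
the lines use at most $5n_0\le\delta N/4$ neurons, and the network is
$8w$-bounded.

The idea behind Eq.~\eqref{ruler} is the following. To imitate a signal of size
$2^{-k}$, the noise must pay about $4^{-k}N$ in log-probability per unit time. It
then corrupts a fraction $4^{r-k}$ of the diagonals per unit time. So the cost of
corrupting a line is about $4^{-r}N$ for every $k$. A true signal of that size
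pays nothing, and fills the line in a time of order $4^{k-r}$.

Suppose that the intensity is at least $h_0\ge0$ up to time $t$. Put
$e_0=\tanh h_0$ and $e_l=\tanh(2e_{l-1})$. Let
$Qf(t)=\int_0^te^{-(t-t')}f(t')\,dt'$. This operator is a positive contraction of
both $L^1$ and $L^\infty$ on any interval $[0,L]$. Since $\tanh$ is increasing
and $1$-Lipschitz,
\[
(e_l-a_l)_+\le2e^{-t}+|Z_l|+2Q(e_{l-1}-a_{l-1})_+ ,
\]
where the last term is absent for $l=0$. We iterate this up to level $k$. The
terms $2e^{-t}$ contribute
$2e^{-t}\sum_{i\le k}(2t)^i/i!\le2\cdot4^ke^{-t/2}$. With $z_l=2^{-l}|Z_l|$, we
get
\begin{equation}\label{amp}
a_k(t)\ge e_k-\frac\gamma2-2^k\sum_{l\le k}Q^{k-l}z_l(t)
\qquad\text{for }t\ge3k+12 .
\end{equation}

\emph{Condition (H2).} Take $h_0=h$. From $\coth y\le1+1/y$ we get, by induction,
$1/e_l\le2+2^{-l}/h$. Let $v\ge0$ be the least integer with $2^{r+v}h\ge1$. Then
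$e_k\ge1/3$ for $k\ge r+v$. Also $2^{r+v}\le2/h$, because
$h\le\sqrt\Lambda\le2^{-r}$. Put
\[
k_1=r+v+4,\qquad t_1=3k_1+12,\qquad\Delta=4^v,\qquad T=t_1+6\Delta+C_1(r+1),
\]
where $C_1\ge\log(2/\eps)$ is a large integer. Then
$T\le C(\Lambda/h^2+\log(1/h))$. If $h\ge C\sqrt{\log N/N}$ with $C$ large, then
$T\le K$ and $v+5\le q$ for large $N$.

Call the segment $[i\Delta,(i+1)\Delta)$ active when $4^5$ does not divide $i$.
The active fraction is $1-4^{-5}>0.999$. The first stage of an active segment is
fed by a level in $[r+v,k_1]$, and its other stages are fed by lower levels. By
Lemma~\ref{lem:noise}(a), the event
\[
\sup_{t\le T}|Z_l|\le\frac\gamma8\,2^{l/2-k_1}\qquad\text{for all }l\le k_1
\]
fails with probability at most $(k_1+1)(1+T)e^{-cNh^2}\le N^{-3}$. On this event,
Eq.~\eqref{amp} gives $a_k\ge e_k-\gamma$ on $[t_1,T]$ for all $k\le k_1$. So the
first stages are driven and no fault (F2) occurs in the active segments. Thus
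(H2) holds with probability $1-O(N^{-3})$.

\emph{Condition (H3).} Take $h_0=0$, so that $e_k=0$, and start from an arbitrary
state. We count the faults (F2) with $T\le t\le2K$. The cells with $t<3k+12$,
where $k$ is the feeding level, number at most
\[
K\sum_{k>(T-12)/3}(3k+12)4^{r-k}\le K/60
\]
if $C_1$ is large. By Eq.~\eqref{amp}, any other such fault spends a time greater
than $\eps$ in the set
\[
B_k=\Big\{t\le L:\ \sum_{l\le k}Q^{k-l}z_l(t)>2^{-k-1}\gamma\Big\},
\qquad L=2K+1 .
\]
The number of these faults is at most $\eps^{-1}4^rK\sum_k4^{-k}|B_k|$.

Split $z_l$ according to whether it exceeds $2^{-k-l-3}\gamma$. The small parts
contribute at most $2^{-k-2}\gamma$ to the sum that defines $B_k$. Markov's
inequality for the large parts gives
\[
|B_k|\le\frac{2^{k+2}}{\gamma}\sum_l\int_0^L
z_l\,\mathbf 1\{2^{-k}<2^{l+3}z_l/\gamma\}\,dt .
\]
Multiply by $4^{-k}$ and sum the geometric series in $k$ inside the integral:
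\begin{equation}\label{key}
\sum_k4^{-k}|B_k|\le\frac{64}{\gamma^2}\sum_l2^l\int_0^Lz_l^2\,dt
\le\frac{64}{\gamma^2n_0}\sum_ln_l\int_0^LZ_l^2\,dt .
\end{equation}
The constant here does not depend on the number of levels. This is what allows a
single line to serve all intensities.

By Eq.~\eqref{key}, more than $K/60$ of these faults require
$\kappa\sum_ln_l\int_0^LZ_l^2\,dt\ge c_24^{-r}N$, where $c_2>0$ depends only on
$\delta$. By Lemma~\ref{lem:noise}(b), this has probability at most
\[
\exp\big(-c_24^{-r}N+3K\log N\big)\le\exp\big(-c_24^{-r}N/2\big),
\]
provided that $c_1\le c_2/6$. Together with the estimate for (F1), more than
$K/20$ faults occur with probability at most $e^{-c4^{-r}N}$. The initial state
was arbitrary, so by the Markov property the same bound holds for each $t_0$.
There are $O(e^{\Lambda N})$ values of $t_0$, and $\Lambda\le4^{-r}\Lambda_0$. For
small $\Lambda_0$, (H3) therefore fails with exponentially small probability.
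Lemma~\ref{lem:line} completes the proof.\qed

\paragraph{Proof of Theorem~\ref{thm:sparse}.}
Let $D$ be a large even constant. By Friedman's theorem~\cite{friedman}, on every
sufficiently large vertex set there is a simple $D$-regular graph whose
non-trivial adjacency eigenvalues have modulus at most $3\sqrt D$. For any signs
on its vertices, the mean square difference between the neighbourhood average and
the global average is then at most $9/D$. So at most a fraction $144/(D\gamma^2)$
of the vertices see an error above $\gamma/4$.

We use such graphs for all readings. A stage reads the preceding one after the
two are identified, and the store reads itself. To read a line, the neurons of
the store are assigned as evenly as possible to the neurons of that line, and
read their neighbours in a graph on the whole line. For large $D$ the accuracy
requirement holds.

The amplifier is now a forest. Let $A\ge500$ be a large integer, $R=2A$ and
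$\omega=R^{-1/2}$. Let $K=R^q$ be the largest power of $R$ not exceeding
$\sqrt N$, and define $\nu(j)$ with base $R$ in place of $4$. Each neuron $i$ of
stage $j$ has $D$ private complete $A$-ary trees of height $\nu(j)$. Apart from
the stimulus, the field of a tree neuron is $\omega$ times the sum of its
children. We put
\[
\hat a_i=\frac2{c_*}\times(\text{average of the $D$ roots}),\qquad
c_*=\frac{3}{4\sqrt2\cosh^23}.
\]
The trees contain at most $2\sum_\nu R^{-\nu}n_0D\cdot2A^\nu\le8Dn_0$ neurons, so
we take $n_0=\lfloor\delta N/(50D)\rfloor$. All degrees and total inputs are
bounded.

The trees receive no input from the rest of the network, and their couplings are
positive. While the intensity is at least $h_0$, they therefore dominate, under
the usual monotone coupling, trees that start from $-1$ and have the stimulus
$h_0$ on their leaves only. Satisfying (F2) and failing to be driven are
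decreasing events. We may thus estimate them for these simpler trees.

\emph{Means.} Sibling subtrees are independent. So the mean $y_l$ of a neuron at
height $l\ge1$ obeys $dy_l/dt=-y_l+f(y_{l-1})$. Here $f(y)=\E\tanh(\omega S_A)$,
and $S_A$ is a sum of $A$ independent signs with mean $y$. We have $f(0)=0$ and
\[
f'(y)=\frac A2\,\E\big[\tanh\omega(S_{A-1}+1)-\tanh\omega(S_{A-1}-1)\big]
\in[0,\sqrt A].
\]
For $0\le y\le A^{-1/2}$ we have $\E(\omega S_{A-1})^2\le1$. Then
$|\omega S_{A-1}|\le2$ with probability at least $3/4$, so
$f'(y)\ge c_*\sqrt A$. It follows that $f(y)\ge c_*\min(\sqrt A\,y,1)$ on
$[0,1]$.

Put $e_0=\tanh h_0$ and $e_l=f(e_{l-1})$. The iteration that led to
Eq.~\eqref{amp} now gives $y_l(t)\ge e_l-2(2\sqrt A)^le^{-t/2}$. This is at least
$e_l-c_*\gamma$ for $t\ge C_2(l+1)$, where $C_2$ is a large integer. Call a cell
$(j,t)$ \emph{late} if $t\ge C_2(\nu(j)+1)$.

Choose $A$ so large that $(c_*\sqrt A)^{2+\zeta}\ge R$. Let $v$ be the least
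integer with $(c_*\sqrt A)^v\tanh h\ge1$. Then $R^v\le Ch^{-2-\zeta}$, and
$e_v\ge c_*$ when $h_0=h$. In a late cell we therefore have
$\E\hat a_i\ge\sigma-2\gamma$. Here $\sigma=0$ in general, and we may take
$\sigma=2$ if $h_0=h$ and $\nu(j)=v$.

\emph{Fluctuations.} Let $\chi$ equal $1$ below $\sigma-6\gamma$ and $0$ above
$\sigma-4\gamma$, and be linear in between. The variance of $\hat a_i$ is at most
$4/(c_*^2D)$. For large $D$, Chebyshev's inequality gives
$\E\chi(\hat a_i)\le\eps/2$ in the cells just described. For a set $S$ of such
cells in one line, put
\[
\Phi=\sum_{(j,t)\in S}\ \sum_{i\in\text{stage }j}\int_t^{t+1}
\chi(\hat a_i(t'))\,dt',\qquad\text{so that}\quad\E\Phi\le\eps n'|S|/2 .
\]
Flip one neuron $l$ steps below a root, and couple the two evolutions. A
disagreement at a child passes to its parent, at an update, with probability at
most $\omega$. So the root disagrees a time $t$ later with probability at most
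$\omega^l\Gamma_l(t)$, where $\Gamma_l(t)=e^{-t}t^l/l!$ is a probability density.

Let $I_j$ be the set of times covered by the cells of $S$ in stage $j$. A flip at
time $t$ in a tree of that stage changes the Doob martingale of $\Phi$ by at most
\[
C\omega^l\int_t^\infty\Gamma_l(t'-t)\,\mathbf 1_{I_j}(t')\,dt'\le C .
\]
By Young's inequality, the time integral of the square of the left-hand side is
at most $C\omega^{2l}|I_j|$. Each tree has at most $A^l$ such neurons, each of
them flips at rate at most one, and $A\omega^2=1/2$. The martingale thus has
bounded jumps and predictable quadratic variation at most $Cn'|S|$. Hence
$\E e^{\lambda(\Phi-\E\Phi)}\le e^{C\lambda^2n'|S|}$ for $0\le\lambda\le c$, and
\begin{equation}\label{trees}
\Prob\big(\Phi>\eps n'|S|\big)\le e^{-cn'|S|}.
\end{equation}
For $\sigma=0$, this bounds the probability that all cells of $S$ satisfy (F2).
For $\sigma=2$, it bounds the probability that none of them is driven.

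\emph{Conclusion.} Take $\Delta=R^v$, $t_1=C_2(v+1)$ and $T=t_1+6\Delta+C_3$,
where $C_3$ is a large integer. Then $T\le Ch^{-2-\zeta}\le CN^{3/7}$. So
$T\le K$ and $v<q$ for large $N$. Call a segment active if its first stage has
$\nu(j)=v$. The active fraction is $1-1/R\ge0.999$. Since $n'\ge c\sqrt N$,
Eq.~\eqref{trees} for single cells and the estimate for (F1) give (H2) with
probability $1-O(N^{-3})$.

For (H3), take $h_0=0$. The cells with $t\ge T$ that are not late number at most
$K\sum C_2(\nu+1)R^{-\nu}$, where the sum is over $\nu$ with $C_2(\nu+1)>T$. This
is at most $K/60$ if $C_3$ is large. By Eq.~\eqref{trees} and a union bound over
$S$, more than $K/60$ late cells with $t\le2K$ satisfy (F2) with probability at
most $(3K^2)^Ke^{-cn'K/60}$. This is exponentially small in $N$, because
$K\le\sqrt N$. We add the estimate for (F1) and sum over $t_0$, with $\Lambda$
small. This gives (H3), and Lemma~\ref{lem:line} applies.\qed

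\section{Conclusions}

We have determined how long a weak stimulus must act to overwrite a memory with
lifetime $e^{\Lambda N}$. For symmetric couplings of polynomial size and
$h<\Lambda/2$, the time is exponential in $N$, which gives the maximal
size~\eqref{maxsize}. For general bounded couplings, in the range of
Theorem~\ref{thm:main}, it is of order $\Lambda/h^2+\log(1/h)$. The first bound
is set by the energy that the stimulus supplies, at most $2hN$ however long it
acts. The term $\Lambda/h^2$ is set by the information that it supplies, of order
$Nh^2$ per unit time. A non-symmetric network can accumulate this information
even though each of its neurons is noisy.

The results have three limitations. Our networks are designed rather than
trained, and their amplifiers must be unbiased, since a bias along a pattern
cannot be told apart from a stimulus. The number of patterns is fixed, and we do
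not know whether the same speed is possible at a load proportional to $N$.
Finally, Theorem~\ref{thm:sym} concerns a stimulus that arrives after a pause. It
does not describe the steady state of a symmetric network under indefinitely long
periodic driving.

\end{document}
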